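# Spare Dimensions Set the Limits of Certified Coordinate Adaptation for Polynomial Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified coordinate adaptation improves a latent dynamics predictor by conjugating it with an invertible map of distortion at most $\kappa$. We ask how much accuracy this budget can buy. Let the data be uniform on a flat $k$-dimensional cube in $\mathbb R^d$, and let the predictor be a polynomial of fixed degree with unrestricted coefficients. For each $\kappa>1$, we prove that every Lipschitz transition admits arbitrarily accurate $n$-step rollouts exactly when $d\ge(n+1)k$. For one-step prediction with $d<2k$, the smallest error attainable with probability arbitrarily close to one has worst-case order
$$\kappa^{-2\min\{1,\,(d-k)/(2k-d)\}}.$$
The worst case allows any Lipschitz constant. Root mean squared error has the same order when $d\le 3k/2$. The lower bounds cover all bi-Lipschitz coordinates and every fixed degree, while a linear predictor with certified additive couplings of unrestricted width attains the upper bounds. On the analytic-chart benchmark introduced for this method, an affine predictor can reach arbitrarily small error at distortion below $1.48$. These are approximation results and do not address training or sample size.

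## 1 Introduction

Changing the coordinates of a frozen representation can make its dynamics easier to predict. Profiled Certified Exact Gauge Adaptation (PCEGA; Anonymous, 2026) learns such a change under a global distortion budget and reports substantial gains for linear and quadratic learners. Its theory shows that every nonaffine bi-Lipschitz change alters the class of polynomial dynamics, but does not quantify the available improvement. How far can these gains be pushed at a given budget?

We study the adapted predictor
$$\widehat z^{\,+}=H^{-1}gH(z),\qquad \max\{\operatorname{Lip}(H),\operatorname{Lip}(H^{-1})\}\le\kappa, \tag{1}$$
where $g$ is a polynomial of fixed degree. The budget constrains $H$ and leaves the coefficients of $g$ free. If the data occupy $k$ of the $d$ latent dimensions, $H$ can write a faint signal into the $m=d-k$ spare dimensions, and $g$ can amplify it. We show that the capacity of this channel governs the worst-case value of adaptation. There are three main results.

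**A dimension threshold.** For data uniform on a flat $k$-cube and any fixed $\kappa>1$, arbitrarily accurate $n$-step rollouts of all Lipschitz transitions require exactly $nk$ spare dimensions. Neither a larger finite budget nor a higher fixed degree replaces a missing dimension.

**Sharp rates in the budget.** In the same setting, we find the worst-case one-step rate for every $d<2k$, with error measured outside an event of arbitrarily small probability. For $d\le3k/2$ this is also the root mean squared error rate. The exponent does not depend on the degree, and restricting to certified couplings costs only a constant factor.

**Error floors for mixing dynamics.** The one-step lower bounds hold for every measure-preserving mixing system at sufficiently long horizons. For a product of tent maps, a horizon logarithmic in $\kappa$ suffices. One of the bounds extends to curved and fractal data under a mass-growth condition.

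## 2 Related Work

**Coordinate adaptation.** The interface (1) and the coupling certificate come from Anonymous (2026), the closest work. Its affine boundary theorem, like the classification of affine-invariant probes by Lee & Kondor (2026), concerns function classes on the whole ambient space. Kvalheim & Sontag (2025) study topological limits of autoencoding dynamics, and Bayer (2026) bounds the latent dimension needed to reconstruct trajectories exactly. Here reconstruction is already exact, and the obstruction comes from the predictor.

**Padding and universality.** Zhang et al. (2020) show that a padded invertible residual network followed by a linear layer is universal, by storing the answer in the padding. Koehler et al. (2021) use padding and small-scale encodings in coupling flows, and simulate linear maps with a bounded number of couplings. The sufficiency half of Theorem 1 is a direct adaptation of the padding idea. To our knowledge, necessity for conjugated polynomial predictors and the matching rates below the threshold are new.

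**Quantitative geometry.** Lemma 1 is a form of the standard cell count for semialgebraic sets (see Yomdin & Comte, 2004). We combine it with the component bound of Milnor (1964) and the width inequality of Liokumovich et al. (2022), also proved by Papasoglu (2020). Our upper bound uses an approximately space-filling surface. Badger & Palmer (2026) construct Hölder-sharp space-filling surfaces. We need an embedded surface that an ambient map straightens at a controlled cost, and obtain it from lattice transference (Banaszczyk, 1993).

## 3 Problem Formulation

### 3.1 Predictors and coordinate families

Let $\mathcal P_p^d$ be the polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $p$, where $p\ge1$. Let $\mathcal B_\kappa$ contain all bijections satisfying the bound in (1).

An additive coupling is a map $(a,b)\mapsto(a,b+t(a))$ for some partition of the coordinates. Its conditioner $t$ is a network with 1-Lipschitz activations, and $L$ denotes the product of the spectral norms of its weight matrices. A stack of couplings has certificate
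$$B=\prod_j\rho(L_j),\qquad \rho(L)=\frac{\sqrt{L^2+4}+L}{2}. \tag{2}$$
The certified family $\mathcal H_\kappa$ consists of stacks with $B\le\kappa$. It is contained in $\mathcal B_\kappa$ (Anonymous, 2026, Lemma 1). We allow any width and let the partition vary between layers. Our constructions use linear, cosine and tanh conditioners.

### 3.2 Data and risks

Let $\mu$ be a probability measure on a compact set $\mathcal M\subset[0,1]^d$, and let $F:\mathcal M\to\mathcal M$ be a Borel transition. The *flat chart* is
$$\mathcal M=Q=[0,1]^k\times\{0\}^m,\qquad 1\le k\le d,\quad m=d-k,$$
with $\mu$ uniform. We identify $Q$ with $[0,1]^k$ when convenient.

We measure error in the original latent coordinates. The $n$-step rollout error is
$$e_n(z)=\Big(\sum_{j=1}^n\|H^{-1}g^jH(z)-F^j(z)\|^2\Big)^{1/2}.$$
For a coordinate family $\mathcal C$, define
$$\operatorname{RMSE}_n(F)=\inf_{H,g}\|e_n\|_{L^2(\mu)},\qquad
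\operatorname{Tol}_n(F)=\inf\Big\{\varepsilon>0:\inf_{H,g}\mu(e_n>\varepsilon)=0\Big\}, \tag{3}$$
where $H\in\mathcal C$ and $g\in\mathcal P_p^d$. The *tolerance* $\operatorname{Tol}_n$ is the least error attainable with probability arbitrarily close to one.

### 3.3 Mixing at a finite scale

For $s=2^{-h}$ with $h\in\mathbb N$, call $F$ *$s$-mixing over $n$ steps* if all half-open dyadic cubes $I_0,\dots,I_n\subset\mathbb R^d$ of side $s$ satisfy
$$\frac12\prod_{j=0}^n\mu(I_j)\le\mu\Big(\bigcap_{j=0}^nF^{-j}I_j\Big)\le2\prod_{j=0}^n\mu(I_j). \tag{4}$$

Only finitely many cubes are relevant. Hence, if $T$ preserves $\mu$ and is mixing, the horizon-$h$ transition $F=T^h$ satisfies (4) with $n=1$ at any fixed scale once $h$ is large.

For an explicit example on the flat chart, take the product tent map
$$T(x)_i=1-|1-2x_i|. \tag{5}$$
The Lipschitz map $T^h$ sends each closed dyadic subcube of side $2^{-h}$ affinely onto $Q$. Conditional on such a cube, its output is uniform. By induction, $T^h$ is $2^{-h}$-mixing over any number of steps.

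## 4 Dimension Threshold and Budget Rates

In the first two theorems, $\mathcal C$ may be either $\mathcal H_\kappa$ or $\mathcal B_\kappa$.

**Theorem 1** (Dimension threshold)**.** *On the flat chart, fix $n,p\ge1$ and $\kappa>1$. Then*
$$\operatorname{RMSE}_n(F)=0\ \text{ for every Lipschitz }F:Q\to Q
\quad\Longleftrightarrow\quad d\ge(n+1)k.$$
*When $d\ge(n+1)k$, one tanh coupling and a linear predictor suffice, even for Borel $F$.*

**Theorem 2** (Sharp one-step rates)**.** *On the flat chart, let $k\le d<2k$ and $\kappa\ge1$. With constants depending only on $d$ and $p$,*
$$\sup_F\operatorname{Tol}_1(F)\asymp\kappa^{-2\min\{1,\,m/(k-m)\}}. \tag{6}$$
*If $d\le3k/2$, then also*
$$\sup_F\operatorname{RMSE}_1(F)\asymp\kappa^{-2m/(k-m)}. \tag{7}$$
*The suprema range over all Lipschitz $F:Q\to Q$, with no bound on the Lipschitz constant. A linear predictor and at most $k+13$ couplings achieve the upper bounds.*

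Table 1: Worst-case one-step error on a flat chart with $k=3$, for any fixed degree and $\kappa>1$.

| Latent dimension | Tolerance | RMSE |
|---|---|---|
| 3 | $\Theta(1)$ | $\Theta(1)$ |
| 4 | $\Theta(\kappa^{-1})$ | $\Theta(\kappa^{-1})$ |
| 5 | $\Theta(\kappa^{-2})$ | $\Omega(\kappa^{-4})$ and $O(\kappa^{-2})$ |
| 6 or more | 0 | 0 |

The lower bounds follow from a statement about individual systems.

**Theorem 3** (Error floors for mixing dynamics)**.** *Suppose $0<\alpha\le d$ and $\mu(A)\le C_\mu(\operatorname{diam}A)^\alpha$ for all Borel sets $A$. Put $k=\lceil\alpha\rceil$ and $m=d-k$, and assume $m<n\alpha$. There are $c,C>0$, depending only on $d,n,p,\alpha,C_\mu$, with the following property.*

*Let $\kappa\ge1$, and let $F$ be $s$-mixing over $n$ steps for some $s\le c\kappa^{-C}$. Then every $H\in\mathcal B_\kappa$ and $g\in\mathcal P_p^d$ satisfy*
$$\mu\big(e_n>c\,\kappa^{-2m/(n\alpha-m)}\big)\ge\tfrac12. \tag{8}$$
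*On the flat chart, with $\alpha=k$, they also satisfy*
$$\mu\big(e_n>c\,\kappa^{-2}\big)\ge c\,\kappa^{-2nk}. \tag{9}$$

**Why spare dimensions limit prediction.** A polynomial with huge coefficients can stretch a tiny ball across a large region. However, it can stretch in more than $m$ directions only near a set of dimension $k-1$, and such a neighborhood carries little data. Predictions from a typical small input cell are therefore confined to an essentially $m$-dimensional set, whereas mixing spreads the true futures over $nk$ dimensions. Counting gives (8). A topological argument shows that the predictions also leave a hole of radius $c\kappa^{-2}$, which gives (9).

**How the rate is attained.** We wind an $m$-dimensional surface densely through $Q$ and straighten it with certified couplings. One further coupling records, in the spare coordinates, a point of this surface near $F(z)$. The linear predictor reads that record, and $H^{-1}$ winds the surface back.

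## 5 Consequences for the Analytic-Chart Benchmark

Anonymous (2026, Appendix E.4) evaluates Lorenz–63, Rössler, forced Duffing and Hénon dynamics in six latent dimensions, at distortion budget three. Up to a similarity, each chart is the graph
$$u\mapsto(u,\,0.8\tanh(Au)),\qquad\|A\|_2=1.$$
The reported error reductions for the linear learner range from 15.39% to 64.64%.

**Corollary 1** (The benchmark has no approximation floor)**.** *Fix any of these four systems, a prediction horizon, a compact set of native states and $\delta>0$. There are an affine predictor and a map $H\in\mathcal B_{1.48}$ whose decoded direct-prediction error is at most $\delta$ throughout that set. Up to conjugation by the chart's similarity, $H$ consists of two tanh couplings.*

Thus neither the budget nor the linear learner prevents reductions approaching 100%. The map is a small perturbation of the benchmark's analytic straightener, although that straightener itself raises the reported Lorenz error of the quadratic learner more than eightfold. Flattening the chart exactly erases its nonlinear features, while flattening it almost exactly can replace them with any desired features.

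The corollary allows wide conditioners and ignores the implementation's numerical floors. It does not predict what the published training procedure will find.

## 6 Discussion and Conclusion

A distortion certificate controls the geometry of $H$ but, given enough spare dimensions, does not limit how much of the prediction task $H$ performs. The constructions above move the entire regression into one conditioner. A gain from adaptation therefore does not by itself show that simpler dynamics have been discovered.

With too few spare dimensions, the budget does limit accuracy. For example, if $\mu$ satisfies the mass condition with $2<\alpha\le3$, Theorem 3 gives a long-horizon error floor for every mixing system in latent dimension at most five.

The results have three limitations:

- The constructed predictors have large coefficients and amplify noise normal to the data.
- The rates are worst-case. A fixed transition may admit faster decay in $\kappa$, and a higher degree may improve the constants.
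- We have not determined sharp rates below the threshold for $n\ge2$, or the one-step RMSE exponent for $3k/2<d<2k$.

In the last range, (8), (9) and Proposition 2 below give
$$c\max\{\kappa^{-2m/(k-m)},\kappa^{-k-2}\}\le\sup_F\operatorname{RMSE}_1(F)\le C\kappa^{-2}.$$

## A Theory and Proofs

**Proof index.** Appendix A.1 states the external results. Appendices A.2 and A.3 prove Theorem 3, and A.4 proves Theorem 1. Appendices A.5 and A.6 prove Theorem 2, and A.7 proves Corollary 1. Constants $c,C$ may change between lines and depend only on $d,n,p,\alpha,C_\mu$.

### A.1 External Results

Besides Sard's theorem, we use four facts.

**(F1) Components** (Milnor, 1964). A subset of $\mathbb R^d$ defined by finitely many polynomial equations and non-strict inequalities has a number of connected components bounded in terms of $d$, the number of constraints and their degrees. The bound does not depend on the coefficients.

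**(F2) Width** (Liokumovich et al., 2022, Theorem 1.6 of the arXiv version). Let $\mathrm{HC}_j$ denote the infimum of $\sum_i r_i^j$ over countable covers by balls of radii $r_i$. Let $\mathrm{UW}_{j-1}(X)$ be the infimum of $w$ such that some continuous map from $X$ to a $(j-1)$-dimensional simplicial complex has all fibers of diameter at most $w$. For each integer $j\ge1$ there is $\epsilon_j>0$ with the following property. If every radius-$R$ ball in a compact metric space $X$ has $\mathrm{HC}_j<\epsilon_jR^j$, then $\mathrm{UW}_{j-1}(X)\le R$. We also use the classical consequence of Lebesgue's covering theorem that $\mathrm{UW}_{j-1}([0,1]^j)\ge1$.

**(F3) Transference** (Banaszczyk, 1993). For a full-rank lattice in $\mathbb R^\ell$, the covering radius times the length of the shortest nonzero dual vector is at most $\ell/2$.

**(F4) Approximation** (Hornik, 1991). One-hidden-layer tanh networks are dense in $L^2$ of any finite measure on Euclidean space, and in the continuous functions on any compact set. Each such network is globally bounded.

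### A.2 Predictions from Small Cells

A *grid* in $\mathbb R^J$ is a translate of the standard tiling by closed cubes of a fixed size, called cells. A *grid flat of codimension $j$* is an intersection of $j$ grid hyperplanes with distinct normal directions. Codimension zero means $\mathbb R^J$.

**Lemma 1** (Cell count)**.** *Let $W$ be a box of cells with at most $\nu$ cells along each side, and let $0\le j<J$. Suppose $S\cap\Pi$ has at most $b$ components for every grid flat $\Pi$, and $S\cap W$ meets no grid flat of codimension $j+1$. Then $S$ meets at most $4^Jb(\nu+1)^j$ cells of $W$.*

*Proof.* In each cell met by $S$, choose a face $f$ of least dimension that meets $S$, allowing the cell itself. Its affine hull $\Pi$ has codimension at most $j$. By minimality, $S\cap f$ lies in the relative interior of $f$. It is therefore open and closed in $S\cap\Pi$, so it contains a component of $S\cap\Pi$.

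Distinct faces spanning $\Pi$ have disjoint relative interiors, so at most $b$ of them are chosen. At most $2^J(\nu+1)^j$ flats of codimension at most $j$ meet $W$, and each face belongs to at most $2^J$ cells. □

Assume the mass condition of Theorem 3, and fix $H\in\mathcal B_\kappa$ and $g\in\mathcal P_p^d$. Set $J=nd$ and
$$P=(g,g^2,\dots,g^n),\qquad \mathbf F=(F,F^2,\dots,F^n),\qquad \mathbf H(y_1,\dots,y_n)=(Hy_1,\dots,Hy_n).$$
Then $P:\mathbb R^d\to\mathbb R^J$ has degree at most $p^n$, the map $\mathbf H$ is $\kappa$-bi-Lipschitz, and $e_n=\|\mathbf H^{-1}PH-\mathbf F\|$.

For a dyadic cube $I$, define
$$\Omega=\mathbf H([-1,2]^J),\qquad S_I=P(H(I))\cap\Omega.$$
Since $\mathbf F$ takes values in $[0,1]^J$,
$$z\in I\cap\mathcal M,\quad e_n(z)\le1\quad\Longrightarrow\quad P(H(z))\in S_I. \tag{10}$$

**Proposition 1** (Most cells produce thin prediction sets)**.** *Let $0<\varepsilon\le1$ and $\tau=\varepsilon/\kappa$. If $s\le c(\varepsilon/\kappa)^C$, there is a family of dyadic cubes $I$ of side $s$, of total mass at least $3/4$, with the following property. The intersection of $S_I$ with any ball of radius $R\ge\tau$ is covered by at most $C(R/\tau)^m$ sets of diameter at most $\tau$.*

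We call these cubes *good*. They may depend on $H$ and $g$, but the constants do not.

*Proof. Step 1: define an exceptional set.* Choose a target grid in $\mathbb R^J$ whose cells have diameter $\tau$. Apply Sard's theorem to each group of $m+1$ components of $P$. For almost every translate of the grid, each grid flat $\Pi$ of codimension $m+1$ then has a preimage $Z_\Pi=P^{-1}(\Pi)$ that is empty or a smooth manifold of dimension $d-m-1=k-1$. Fix such a translate.

Take a box $W\supset\Omega$ with at most $C\kappa/\tau$ cells per side. Let $Z$ be the union of the sets $Z_\Pi$ over those flats that meet $W$. There are at most $C(\kappa/\tau)^{m+1}$ of them.

*Step 2: little data lies near this set.* For each dyadic cube $I$ of positive mass, enclose $H(I)$ in a closed ball $B_I$ of radius $\delta=\sqrt d\,\kappa s$. Choose a source grid in $\mathbb R^d$ whose cells have diameter $\delta$. All the balls $B_I$ lie in a box with at most $C/s$ cells per side.

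The projection of $Z_\Pi$ onto any $k$ coordinates has measure zero. We may therefore translate the source grid so that $Z$ meets none of its flats of codimension $k$. By (F1) and Lemma 1, each $Z_\Pi$ in the union meets at most $Cs^{-(k-1)}$ cells of the box.

Fix one source cell. The balls $B_I$ meeting it have a union of diameter at most $5\delta$. The corresponding cubes thus have a union of diameter at most $5\kappa\delta$, and mass at most $C(\kappa^2s)^\alpha$. Consequently,
$$\sum_{I:\,B_I\cap Z\ne\varnothing}\mu(I)\le C(\kappa^2/\varepsilon)^{m+1}\kappa^{2\alpha}s^{\alpha-k+1}.$$
Because $\alpha>k-1$, this is at most $1/4$ under the stated condition on $s$.

*Step 3: the remaining cubes are good.* If $B_I\cap Z=\varnothing$, then $P(B_I)\cap W$ meets no target flat of codimension $m+1$. For every target flat $\Pi$, the set
$$P(B_I)\cap\Pi=P\big(B_I\cap P^{-1}(\Pi)\big)$$
has at most $C$ components, by (F1) and continuity. The intersection of $W$ with a ball of radius $R\ge\tau$ lies in a sub-box with at most $CR/\tau$ cells per side. Apply Lemma 1 to this sub-box with $S=P(B_I)$ and $j=m$. □

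### A.3 Error Floors

*Proof of Theorem 3.* Summing (4) shows that every union $U$ of dyadic $s$-cubes in $\mathbb R^J$ satisfies
$$\tfrac12\mu(I)\,\mu^{\otimes n}(U)\le\mu(I\cap\mathbf F^{-1}U)\le2\mu(I)\,\mu^{\otimes n}(U). \tag{11}$$
We apply Proposition 1 with two choices of $\varepsilon$. In both cases, all requirements on $s$ follow from $s\le c\kappa^{-C}$.

*Step 1: count the predictable futures.* Let $I$ be good and $s\le\varepsilon$. Since $\operatorname{diam}\Omega\le C\kappa$, the set $\mathbf H^{-1}(S_I)$ is covered by $C(\kappa^2/\varepsilon)^m$ sets of diameter at most $\varepsilon$. By (10), if $z\in I$ and $e_n(z)\le\varepsilon$, then $\mathbf F(z)$ lies in the closed $\varepsilon$-neighborhood of one of these sets.

The dyadic $s$-cubes meeting one such neighborhood have a union of diameter at most $C\varepsilon$, and hence $\mu^{\otimes n}$-mass at most $C\varepsilon^{n\alpha}$. By (11),
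$$\mu\big(I\cap\{e_n\le\varepsilon\}\big)\le C\kappa^{2m}\varepsilon^{n\alpha-m}\mu(I).$$
Choose $\varepsilon=c\kappa^{-2m/(n\alpha-m)}$ so that the right side is at most $\mu(I)/3$. Summing over good cubes gives $\mu(e_n>\varepsilon)\ge\frac23\cdot\frac34$, which is (8).

*Step 2: find a hole.* Now use the flat chart, so that $m<nk$. Let $\varepsilon\le1/2$ be a small constant, and put
$$R=\frac1{2\kappa},\qquad \tau=\frac{\varepsilon}{\kappa}=2\varepsilon R,\qquad X=\mathbf H(Q^n).$$
We claim that each good cube $I$ admits a point $y_I\in Q^n$ with
$$\operatorname{dist}(\mathbf Hy_I,S_I)\ge\tau. \tag{12}$$

Otherwise $X$ lies in the open $\tau$-neighborhood of $S_I$. Given a ball of radius $R$ in $X$, apply Proposition 1 to the concentric Euclidean ball of radius $2R$. The $\tau$-neighborhoods of the resulting $C\varepsilon^{-m}$ sets cover the given ball, and each has diameter at most $3\tau$. The ball therefore has
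$$\mathrm{HC}_{nk}\le C\varepsilon^{-m}\tau^{nk}\le C\varepsilon^{nk-m}R^{nk}.$$
For small enough $\varepsilon$, (F2) gives $\mathrm{UW}_{nk-1}(X)\le R$. Precomposing with $\mathbf H$ gives $\mathrm{UW}_{nk-1}(Q^n)\le\kappa R=1/2$. This is impossible for a unit $nk$-cube, proving (12).

*Step 3: the true future visits the hole.* Put $\beta=\varepsilon/(3\kappa^2)$. Suppose $z\in I$ and $\|\mathbf F(z)-y_I\|\le\beta$. If also $e_n(z)\le\beta$, then (10) places $P(H(z))$ in $S_I$, at distance at most $2\kappa\beta<\tau$ from $\mathbf Hy_I$. This contradicts (12), so $e_n(z)>\beta$.

Let $U$ be the union of the dyadic $s$-cubes meeting the ball of radius $\beta/2$ around $y_I$. When $\sqrt J\,s\le\beta/2$, it lies within distance $\beta$ of $y_I$. Also $\mu^{\otimes n}(U)\ge c\beta^{nk}$. Applying (11) and summing over good cubes gives $\mu(e_n>\beta)\ge c\beta^{nk}$, which is (9). □

### A.4 The Dimension Threshold

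*Proof of Theorem 1. Step 1: necessity.* If $d<(n+1)k$, then $m<nk$. Apply (8), with $\alpha=k$, to a sufficiently high iterate of the tent map (5). This gives a Lipschitz $F$ with $\operatorname{RMSE}_n(F)>0$.

*Step 2: sufficiency.* Suppose $m\ge nk$. By (F4), choose tanh networks $\psi_j:\mathbb R^k\to\mathbb R^k$ approximating $F^j$ in $L^2(\mu)$. Let $\psi=(\psi_1,\dots,\psi_n,0)$, with values in $\mathbb R^m$. Split $w=(w_1,\dots,w_n,w')$ accordingly, and define
$$H(x,w)=(x,\,w+\eta\psi(x)),\qquad g(x,w)=\big(w_1/\eta,\ (w_2,\dots,w_n,0,0)\big).$$
The certificate of $H$ tends to one as $\eta\downarrow0$. For $1\le j\le n$,
$$g^jH(x,0)=\big(\psi_j(x),\ \eta(\psi_{j+1}(x),\dots,\psi_n(x),0,\dots,0)\big).$$
Applying $H^{-1}$ gives
$$\|H^{-1}g^jH(x,0)-(F^j(x),0)\|\le\|\psi_j(x)-F^j(x)\|+2\eta\sup\|\psi\|.$$
Choosing the networks first and then $\eta$ makes $\|e_n\|_{L^2}$ arbitrarily small with $H\in\mathcal H_\kappa$. □

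### A.5 A Dense Surface and Its Certified Straightening

Assume $1\le m<k$, and put $r=k-m$ and $\gamma=\max\{1,r/m\}$. Throughout, $N\ge1$ is a real resolution parameter.

**Lemma 2** (Dense linear winding)**.** *For $1\le\ell\le2m$, there is $A_0\in\mathbb R^{\ell\times m}$ with $\|A_0\|\le CN^{\max\{1,\ell/m\}}$ such that every $\theta\in\mathbb R^\ell$ admits $\xi\in\mathbb R^m$ with*
$$\|\xi\|^2+\operatorname{dist}(\theta-A_0\xi,\mathbb Z^\ell)^2\le\Big(\frac{\ell}{2N}\Big)^2.$$

*Proof. Step 1: exclude short dual vectors.* We find $A_0$ such that
$$\|q\|^2+\|A_0^\top q\|^2\ge N^2\qquad\text{for all }q\in\mathbb Z^\ell\setminus\{0\}. \tag{13}$$
If $\ell\le m$, take $A_0=N[\,I_\ell\ \ 0\,]$.

If $\ell>m$, draw the entries independently and uniformly from $[-L,L]$. For $q\ne0$, the $m$ coordinates of $A_0^\top q$ are independent, each with density at most $1/(2L\|q\|_\infty)$. There are at most $Cj^{\ell-1}$ integer vectors with $\|q\|_\infty=j$. Hence (13) fails with probability at most
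$$\sum_{1\le j\le N}Cj^{\ell-1}\Big(\frac N{Lj}\Big)^m\le\frac{CN^\ell}{L^m}.$$
This is below one when $L$ is a large constant multiple of $N^{\ell/m}$.

*Step 2: apply transference.* Put $G=I+A_0A_0^\top$. By (13), nonzero vectors of $G^{1/2}\mathbb Z^\ell$ have length at least $N$. By (F3), its dual $G^{-1/2}\mathbb Z^\ell$ has covering radius at most $\ell/(2N)$. So some $y\in\theta+\mathbb Z^\ell$ satisfies $y^\top G^{-1}y\le(\ell/(2N))^2$.

Take $\xi=A_0^\top G^{-1}y$. Then $y-A_0\xi=G^{-1}y$, and
$$\|\xi\|^2+\|y-A_0\xi\|^2=y^\top G^{-1}y.\qquad\square$$

Write $r=am+\ell$ with integers $a\ge0$ and $\ell$. If $r\le m$, take $(a,\ell)=(0,r)$. Otherwise take $m<\ell\le2m$. In both cases $\gamma=a+\max\{1,\ell/m\}$.

Let $A\in\mathbb R^{r\times m}$ be the vertical stack of the blocks
$$NI_m,\quad N^2I_m,\quad\dots,\quad N^aI_m,\quad N^aA_0.$$
For $a=0$, only the last block is present. With $\sin^2$ acting coordinatewise, define
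$$\varphi(u)=\sin^2(\pi Au),\qquad\Gamma(u)=(u,\varphi(u))\in\mathbb R^k.$$

**Lemma 3** (Density)**.** *Every point of $[0,1]^k$ lies within $C/N$ of $\Gamma(\mathbb R^m)$.*

*Proof.* Write the point as $(u_0,\sin^2(\pi\theta))$, and split $\theta$ into blocks $\theta_1,\dots,\theta_a,\theta_*$ matching $A$. For $j=1,\dots,a$, successively choose $u_j$ with
$$\|u_j-u_{j-1}\|_\infty\le N^{-j},\qquad N^ju_j\equiv\theta_j\pmod{\mathbb Z^m}.$$
Apply Lemma 2 to $\theta_*-N^aA_0u_a$, and set $u=u_a+N^{-a}\xi$.

Then $\|u-u_j\|\le CN^{-j-1}$ for $0\le j\le a$. Thus $\|u-u_0\|\le C/N$, and every block of $Au-\theta$ is within $C/N$ of an integer vector. The function $x\mapsto\sin^2(\pi x)$ is 1-periodic and $\pi$-Lipschitz, which proves the claim. □

**Lemma 4** (Certified straightening)**.** *Let $\sigma=N^{\gamma/2}$. There are positive diagonal matrices $\Lambda_v,\Lambda_w$ such that the map*
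$$\Psi(u,v,w)=\big(\sigma u,\ \Lambda_v(v-\varphi(u)),\ \Lambda_ww\big)$$
*on $\mathbb R^m\times\mathbb R^r\times\mathbb R^m$ is a stack of $r+13$ couplings with certificate at most $C\sigma$.*

*Proof. Step 1: balance the scales.* Let $\Lambda_v$ equal $N^{(a+1)/2-j}$ on block $j\le a$, and $\sigma^{-1}$ on the last block. Let $\Lambda_w$ have $|\ell-m|\le m$ entries equal to $\sigma^{\operatorname{sign}(\ell-m)}$, with all others equal to one. Put $\Lambda=\operatorname{diag}(\sigma I_m,\Lambda_v,\Lambda_w)$.

Blocks $j$ and $a+1-j$ have reciprocal scales. Outside these blocks, the entries $\sigma$ and $\sigma^{-1}$ occur equally often. Since $\gamma\ge a+1$, all entries lie in $[\sigma^{-1},\sigma]$. So, after grouping coordinates, $\Lambda$ is a direct sum of ones and matrices $\operatorname{diag}(\lambda,\lambda^{-1})$ with $1\le\lambda\le\sigma$.

*Step 2: certify the scaling.* A planar shear of slope $\lambda-\lambda^{-1}$ has singular values $\rho(\lambda-\lambda^{-1})=\lambda$ and $\lambda^{-1}$. By singular value decomposition, $\operatorname{diag}(\lambda,\lambda^{-1})$ is this shear multiplied on each side by a rotation.

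Every planar rotation is a product of two rotations through angles $|\vartheta|\le\pi/2$. Each of these has the classical factorization
$$\begin{pmatrix}1&-\tan\frac\vartheta2\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\\sin\vartheta&1\end{pmatrix}
\begin{pmatrix}1&-\tan\frac\vartheta2\\0&1\end{pmatrix},$$
whose slopes have magnitude at most one. Performing these shears on all coordinate pairs in parallel writes $\Lambda$ as 13 linear couplings with certificate at most $\rho(1)^{12}\sigma$.

*Step 3: certify the oscillation.* After $\Lambda$, apply one coupling for each coordinate $v_i$, with conditioner
$$u\longmapsto\frac{\lambda_i}{2}\cos\big(2\pi A_iu/\sigma\big)-\frac{\lambda_i}{2}.$$
Here $A_i$ is row $i$ of $A$, and $\lambda_i=(\Lambda_v)_{ii}$. The composition is $\Psi$.

This conditioner has spectral-norm product $\pi\lambda_i\|A_i\|/\sigma$. On the first $a$ blocks, $\lambda_i\|A_i\|=N^{(a+1)/2}\le\sigma$. On the last block, $\lambda_i\|A_i\|\le C\sigma^{-1}N^\gamma=C\sigma$. Each of these $r$ couplings therefore contributes a bounded factor to (2). □

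### A.6 Matching Upper Bounds

**Proposition 2** (Certified upper bound)**.** *On the flat chart, let $1\le m<k$ and $\kappa\ge1$. For every Borel $F:Q\to Q$ and $\delta>0$, there are a linear $g$ and a stack $H\in\mathcal H_\kappa$ of at most $k+13$ couplings such that*
$$\big\|(e_1-C\kappa^{-2/\gamma})_+\big\|_{L^2(\mu)}\le\delta,$$
*where $C$ depends only on $d$.*

*Proof. Step 1: encode the target.* Partition $Q$ into finitely many Borel sets of diameter at most $1/N$, and apply Lemma 3 to one point of each. This yields a finitely valued Borel map $\psi_0:Q\to\mathbb R^m$ with
$$\|\Gamma(\psi_0(x))-F(x)\|\le C/N.$$
By (F4), choose a tanh network $\psi$ with $\operatorname{Lip}(\Gamma)\|\psi-\psi_0\|_{L^2}\le\delta/2$.

Let $K_\eta(x,w)=(x,w+\eta\psi(x))$. Take $\eta>0$ so small that this coupling has certificate at most two and $\eta\sup\|\psi\|\le\delta/2$.

*Step 2: read the code linearly.* Define
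$$H=\Psi\circ K_\eta,\qquad g(u,v,w)=(\sigma\eta^{-1}\Lambda_w^{-1}w,\,0,\,0).$$
The last block of $H(x,0)$ is $\eta\Lambda_w\psi(x)$, so $gH(x,0)=(\sigma\psi(x),0,0)$. Since $\Psi^{-1}(\sigma\xi,0,0)=(\Gamma(\xi),0)$,
$$H^{-1}gH(x,0)=\big(\Gamma(\psi(x)),\ -\eta\,\psi(\Gamma(\psi(x)))\big).$$
Therefore
$$e_1(x)\le C/N+\operatorname{Lip}(\Gamma)\|\psi(x)-\psi_0(x)\|+\delta/2.$$

*Step 3: choose the resolution.* By Lemma 4, $H$ has $r+14\le k+13$ couplings and certificate at most $C_0N^{\gamma/2}$, where $C_0$ depends only on $d$. For $\kappa\ge C_0$, take $N=(\kappa/C_0)^{2/\gamma}$. For $\kappa<C_0$, take $H=I$ and $g=0$, which give $e_1\le\sqrt k$, and enlarge $C$. □

*Proof of Theorem 2.* For $m\ge1$, letting $\delta\downarrow0$ in Proposition 2 gives $\operatorname{RMSE}_1(F)\le C\kappa^{-2/\gamma}$. Chebyshev's inequality gives the same bound for $\operatorname{Tol}_1(F)$. Here $1/\gamma=\min\{1,m/(k-m)\}$. For $m=0$, use $H=I$ and $g=0$.

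For the lower bounds, apply Theorem 3 with $n=1$ to the tent iterate $T^h$, where $h=\lceil C\log(2\kappa)\rceil$. By (8), both risks are at least $c\kappa^{-2m/(k-m)}$. The probability in (9) is bounded below uniformly in $H$ and $g$, so also $\operatorname{Tol}_1(T^h)\ge c\kappa^{-2}$. Together these prove (6). When $d\le3k/2$, we have $m/(k-m)\le1$, and (7) follows. □

### A.7 Analytic Charts

*Proof of Corollary 1.* Conjugation by a similarity preserves Lipschitz constants and affine maps, so we work in the graph coordinates $(u,v)$. In this proof $A$ is the benchmark's chart matrix. Let $f$ be the continuous native-state map at the chosen horizon, and set
$$H(u,v)=\big(u,\ v-0.8\tanh(Au)+\eta\psi(u)\big),$$
where $\psi$ is a tanh network. This is a composition of two couplings. As $\eta\downarrow0$, its certificate tends to $\rho(0.8)=1.4770\ldots$. It maps the chart point over $u$ to $(u,\eta\psi(u))$.

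Lorenz, Rössler and Hénon have native dimensions $3,3,2$, leaving $3,3,4$ spare coordinates. For these systems, use (F4) to let $\psi$ uniformly approximate $f$, padded with zeros if needed. Duffing has four native coordinates and two spare ones. Its two forcing-phase coordinates advance by an affine map, so let $\psi$ approximate the other two components of $f$.

In each case there is an affine map $\mathcal A$ such that $\widehat f(u)=\mathcal A(u,\psi(u))$ approximates $f$ as closely as desired on the compact set. Take $g(u,v)=(\mathcal A(u,v/\eta),0)$. The resulting prediction is
$$\Big(\widehat f(u),\ 0.8\tanh\big(A\widehat f(u)\big)-\eta\psi\big(\widehat f(u)\big)\Big).$$
Choosing $\psi$ first and then $\eta$ makes this uniformly close to the true next chart point. The benchmark's decoder is uniformly continuous on compact sets, so the decoded error can be made at most $\delta$. □
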